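# A Short Proof of the Approximation Bound for Recursive Adaptive Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

In adaptive *informative path planning* (IPP), a robot visits sensing locations until it has identified an unknown hypothesis, and it tries to minimize its expected travel. Lim, Hsu, and Lee proved that their algorithm, *Recursive Adaptive Identification* (RAId), achieves a polylogarithmic approximation ratio when observations are noiseless, distances form a metric, and the prior is given by positive integer weights. We give a short proof of the same bound for the same algorithm. The key step orders the leaves of an optimal policy tree. The ordering shows that, with probability above one half, the route taken by the optimal policy is already a feasible solution to the covering problem that RAId poses. Like the original proof, ours cites the guarantees of RAId's two graph subroutines, and it relies on no other external result. Under the same assumptions, one more paragraph sharpens the bound: the logarithm of the inverse smallest prior probability can be replaced by the logarithm of the number of hypotheses.

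## 1 Introduction

A robot that gathers information pays for it in travel. A drone looking for a survivor, for instance, must choose between a nearby view that reveals little and a distant view that reveals much, and each view changes which one it should take next. Adaptive *informative path planning* (IPP) asks for a policy that identifies the true hypothesis at the least expected travel cost.

RAId (Lim et al., 2016) solves IPP approximately by repeated halving. In each round it plans a tour by solving a group Steiner problem. Following the tour either halves the probability of the remaining hypotheses or leaves only one of them. Suppose that observations are noiseless, the sensing locations $X$ lie in a metric space, and the prior consists of positive integer weights with sum $P$. Let $\delta$ be the smallest prior probability. The main theorem of Lim et al. states that, for every constant $\epsilon>0$, RAId runs in polynomial time and has approximation ratio

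$$
\mathcal O\big((\log|X|)^{2+\epsilon}\,\log P\,\log(1/\delta)\big).
$$

The difficulty is to compare a tour, which is fixed in advance, with an optimal policy, which adapts. The original proof uses five lemmas and an intermediate theorem. It passes to a variant of IPP in which the robot must return home. It then builds a comparison tour by extracting, truncating, and closing a path of the optimal policy tree. It proves an inequality between the optima of subproblems, applies induction on the recursion, and finally transfers the result back to IPP.

Our proof dispenses with these steps. Draw the optimal policy tree with the majority observation, where there is one, rightmost at each node. The route to each leaf then covers every hypothesis to its left, so most routes are feasible group Steiner solutions as they stand. One fixed policy therefore pays for all rounds, and the theorem follows by exchanging two sums.

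Section 2 reviews earlier work and states the two results that we cite. Section 3 describes the problem and the algorithm. Section 4 proves the theorem. Section 5, which that proof does not need, replaces $\log(1/\delta)$ by $\log|H|$, where $H$ is the hypothesis set. Section 6 concludes.

## 2 Background

### 2.1 Related Work

RAId descends from the isolation algorithm of Gupta et al. (2010), which has ratio $\mathcal O(\log^2|X|\log|H|)$ for binary observations. That work defines groups by minority observations and analyzes its recursion in three steps: construct a comparison path by following majority observations through an optimal tree, prove subadditivity of the optimum over subproblems, and apply induction. Lim et al. (2016) follow this plan. So do Cicalese et al. (2014) for decision trees, in which tests have fixed costs and there is no travel.

The closest simplification that we know of is by Szyfelbein (2026). It treats decision trees, its analysis is presented for the uniform prior, and it keeps the same three steps. Zhuo and Nagarajan (2025) give another simple algorithm for decision trees. Neither result applies to travel in a general metric.

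Other algorithms have better ratios than RAId. Navidi et al. (2020) and Tan et al. (2023) handle more general routing objectives. Their analyses are considerably longer and compare the probabilities that the algorithm and the optimum remain unfinished at given times. Belgi and Nutov (2026) obtain ratio $\mathcal O(\log^2|H|)$ for isolation by putting a new group Steiner algorithm into the reduction of Gupta et al. Our aim is a simpler analysis of RAId, and we claim no new best ratio for IPP.

Several ingredients below are borrowed. Lemma 1 is the halving lemma of Lim et al., which we prove again. Lemma 2 is related to the majority-path argument: that path runs down the right side of our drawing, and Lim et al. observe that the optimal policy follows their truncated path with probability at least one half. Our contribution is the leaf-ordering argument, which replaces the construction of that path, and its direct use for all rounds at once. The integration over cost thresholds in Section 5 is familiar from min-sum set cover (Feige et al., 2004) and from the routing analyses above.

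### 2.2 Preliminaries on Group Steiner Trees

A group Steiner instance consists of an edge-weighted graph with vertex set $V$, weighted subsets of $V$ called *groups*, and a target $k$. The task is to find a lightest tree that meets groups of total weight at least $k$. RAId calls the following algorithm, whose guarantee is also Theorem 1 of Lim et al.

**Theorem 1** (Calinescu and Zelikovsky, 2005)**.** *Fix $\epsilon>0$. For non-negative integer group weights and an integer target $k$, the group Steiner problem has a polynomial-time approximation algorithm with ratio $\mathcal O((\log|V|)^{2+\epsilon}\log k)$.*

RAId also calls the polynomial-time algorithm of Christofides (1976), which finds a tour of given points in a metric space within a factor $3/2$ of the shortest. Walking around a tree $T$ costs twice its weight $w(T)$. The Christofides tour of its vertices thus has length at most $3w(T)$.

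Logarithms are base 2, and inside $\mathcal O(\cdot)$ they are taken to be at least 1.

## 3 Informative Path Planning

### 3.1 Problem Definition

An instance has a finite set $X$ of sensing locations, a start location $r\notin X$, and a metric on $X\cup\{r\}$. It also has a finite set $H$ of at least two hypotheses. Observations are noiseless: if $h$ is true, a visit to $x$ yields a known value $h(x)$. Any two hypotheses differ at some location.

Each hypothesis has a positive integer weight $\rho(h)$. Write $\rho(S)=\sum_{h\in S}\rho(h)$ and $P=\rho(H)$. The prior probability of $h$ is $\rho(h)/P$, and $\delta=\min_h\rho(h)/P$. Requiring positive weights loses nothing, since the bound of Lim et al. is infinite when $\delta=0$.

A *policy* $\pi$ is a rooted tree. Each internal node names a location to visit, and its outgoing edges carry distinct observations. Every hypothesis leads to a leaf of its own. The *route* of $h$ starts at $r$ and visits, in order, the locations on the path to that leaf. Its length is $C(\pi,h)$. An optimal policy $\pi^*$ minimizes

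$$
C(\pi)=\frac1P\sum_{h\in H}\rho(h)\,C(\pi,h).
$$

### 3.2 Informative Observations

The following notions depend on a set $S\subseteq H$ of remaining hypotheses, with $|S|\ge2$. Give $S$ the conditional distribution $p(h)=\rho(h)/\rho(S)$.

An observation $o$ at $x$ is *informative* if $p(\{h\in S: h(x)=o\})\le 1/2$. Each location has at most one uninformative observation. The group of $h\in S$ is

$$
X_h=\{x\in X : h(x)\text{ is informative at }x\}.
$$

A tree, route, or tour *covers* $h$ if it contains a location in $X_h$. It is *feasible* if it contains $r$ and covers hypotheses of total probability at least

$$
\nu=\min\Big(\tfrac12,\ 1-\max_{h\in S}p(h)\Big).
$$

Let $W(S)$ be the least weight of a feasible tree. Lemma 2 will show that such a tree exists. Every feasible route has length at least $W(S)$, because it contains a spanning tree of its vertices.

Finding a lightest feasible tree is a group Steiner problem on $X\cup\{r\}$. Give $X_h$ weight $\rho(h)$, add the group $\{r\}$ with weight $P$, and use the target $P+\lceil\nu\rho(S)\rceil\le 2P$, which cannot be reached without $r$. Theorem 1 then yields a feasible tree of weight at most $\alpha W(S)$, where

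$$
\alpha=\mathcal O\big((\log|X|)^{2+\epsilon}\log P\big).
$$

### 3.3 Algorithm

We write the recursion of RAId as a loop and call each iteration a *round*.

> **Algorithm 1: RAId** (Lim et al., 2016)
>
> Start with $S=H$. While $|S|\ge2$:
>
> 1. Compute the informative observations, the groups, and $\nu$ for $S$.
> 2. Find a feasible tree by Theorem 1, and compute the Christofides tour of its vertices.
> 3. Follow the tour from $r$ until an observation is informative or all its locations have been visited. Return to $r$.
> 4. Remove from $S$ every hypothesis that disagrees with an observation received.
>
> Output the remaining hypothesis.

The true hypothesis is never removed. By the triangle inequality, returning early does not lengthen the tour. Hence

$$
\text{a round on } S \text{ costs at most } 3\alpha W(S). \tag{1}
$$

## 4 Analysis

We need to bound two quantities:

- the number of rounds (Lemma 1), and
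- the value $W(S)$ in each round (Lemma 2).

**Lemma 1.** *If a round on $S$ leaves the set $S'$, then $\rho(S')\le\rho(S)/2$ or $|S'|=1$.*

*Proof.* Suppose $p(S')>1/2$. All members of $S'$ agree with every observation received, so none of these observations was informative. The robot therefore completed the tour, and the tour covers no member of $S'$. Feasibility gives $1/2<p(S')\le1-\nu$, and so $1-\nu=p(h)$ for a most likely $h\in S$. The sets $S'$ and $\{h\}$ both have probability above $1/2$, so $h\in S'$. Since $p(S')\le p(h)$, we get $S'=\{h\}$. □

The next lemma makes the comparison between tours and adaptive policies.

**Lemma 2.** *Fix any policy $\pi'$ for $H$ and any $S\subseteq H$ with $|S|\ge2$. For $h$ drawn from $p$, the route of $h$ under $\pi'$ is feasible with probability above $1/2$. In particular, $C(\pi',h)\ge W(S)$ with probability above $1/2$.*

*Proof.* Draw $\pi'$ so that the uninformative edge at each node, if there is one, is rightmost. The leaves order $S$ from left to right. If $g$ is to the left of $h$, then at the node where their paths separate, $g$ takes an edge that is not rightmost. The location at that node belongs to $X_g$. Thus

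$$
\text{if } g \text{ is left of } h\text{, the routes of } g \text{ and } h \text{ both cover } g. \tag{2}
$$

Let $B$ be the set of hypotheses in $S$ with infeasible routes. If $B$ is nonempty, let $h$ be its rightmost member. Then $h$ is not rightmost in $S$, for otherwise its route would cover probability at least $1-p(h)\ge\nu$ by (2). So by (2), the route of $h$ covers $h$ itself and everything to its left, hence all of $B$. This route is infeasible, so $p(B)<\nu\le1/2$. □

We can now prove the main theorem of Lim et al. (their Theorem 3).

**Theorem 2.** *Fix $\epsilon>0$. For every metric IPP instance with noiseless observations and positive integer prior weights, RAId computes in polynomial time a policy $\pi$ with*

$$
C(\pi)\le 6\alpha\log(1/\delta)\,C(\pi^*)
=\mathcal O\big((\log|X|)^{2+\epsilon}\log P\,\log(1/\delta)\big)\,C(\pi^*).
$$

*Proof.* If a run has a $j$th round, on a set $S$, then $2\delta P\le\rho(S)\le2^{1-j}P$, by $|S|\ge2$ and Lemma 1. So every run has at most $\log(1/\delta)\le\log P$ rounds. Each round takes polynomial time, and there are only $|H|$ possible runs.

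Let $\mathcal S$ be the family of sets on which RAId performs a round in some run. Each $S\in\mathcal S$ consists of all hypotheses that produce the observations leading to it. Thus $S$ occurs exactly when the true hypothesis lies in $S$, and each hypothesis belongs to at most $\log(1/\delta)$ members of $\mathcal S$. Applying (1), then Lemma 2, then this count, we obtain

$$
\begin{aligned}
P\,C(\pi)&\le 3\alpha\sum_{S\in\mathcal S}\rho(S)\,W(S)\\
&\le 6\alpha\sum_{S\in\mathcal S}\sum_{h\in S}\rho(h)\,C(\pi^*,h)\\
&\le 6\alpha\log(1/\delta)\,P\,C(\pi^*). \qquad\square
\end{aligned}
\tag{3}
$$

## 5 Skewed Priors

We always have $|H|\le1/\delta$, and the gap can be arbitrarily large when some hypotheses are very unlikely. The proof above uses Lemma 2 only to bound an average. Applying it at every cost threshold gives a sharper bound for the unchanged algorithm.

**Theorem 3.** *Under the assumptions of Theorem 2,*

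$$
C(\pi)\le6\alpha\,(1+\log|H|)\,C(\pi^*)
=\mathcal O\big((\log|X|)^{2+\epsilon}\log P\,\log|H|\big)\,C(\pi^*).
$$

*Proof.* Let $M\in\mathcal S$. By Lemma 1, each $h\in M$ lies in at most $1+\log(\rho(M)/\rho(h))$ members of $\mathcal S$ contained in $M$. A distribution on $M$ has entropy at most $\log|H|$, so

$$
\sum_{S\in\mathcal S:\,S\subseteq M}\rho(S)
\le\sum_{h\in M}\rho(h)\Big(1+\log\frac{\rho(M)}{\rho(h)}\Big)
\le(1+\log|H|)\,\rho(M).
$$

Fix $t\ge0$, and consider the inclusion-maximal sets $M$ in $\{S\in\mathcal S: W(S)>t\}$. They are disjoint, because two members of $\mathcal S$ that share a hypothesis occur in the same run and are nested. By Lemma 2, more than half the weight of each such $M$ lies on hypotheses with $C(\pi^*,h)>t$. Summing over these sets gives

$$
\sum_{S\in\mathcal S:\,W(S)>t}\rho(S)\le2(1+\log|H|)\;\rho\big(\{h: C(\pi^*,h)>t\}\big).
$$

Integrating over $t\ge0$ yields $\sum_{S\in\mathcal S}\rho(S)W(S)\le2(1+\log|H|)\,P\,C(\pi^*)$. Substitute this into the first line of (3). □

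## 6 Conclusion

The guarantee of RAId follows from halving and from one property of policy trees: routes carrying more than half the probability are feasible for RAId's group Steiner problem. This property holds for every set of remaining hypotheses, so a single optimal policy serves as the comparison in all rounds.

The group Steiner algorithm enters the cost bound only through its ratio $\alpha$, and a better subroutine improves Theorems 2 and 3 in proportion. Noiseless observations are essential to the argument, since it assigns one leaf to each hypothesis. We prove no guarantee for the noisy extension of RAId.

## References

A. Belgi and Z. Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.

G. Calinescu and A. Zelikovsky. The polymatroid Steiner problems. *J. Combinatorial Optimization*, 9(3):281–294, 2005.

N. Christofides. Worst-case analysis of a new heuristic for the travelling salesman problem. Technical Report 388, Graduate School of Industrial Administration, Carnegie Mellon University, 1976.

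F. Cicalese, E. Laber, and A.M. Saettler. Decision trees for function evaluation: Simultaneous optimization of worst and expected cost. arXiv:1309.2796. Preliminary version in *Proc. Int. Conf. on Machine Learning*, 2014.

U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40(4):219–234, 2004.

A. Gupta, V. Nagarajan, and R. Ravi. Approximation algorithms for optimal decision trees and adaptive TSP problems. In *Proc. Int. Colloq. on Automata, Languages & Programming*, pages 690–701, 2010. Full version: arXiv:1003.0722.

Z.W. Lim, D. Hsu, and W.S. Lee. Adaptive informative path planning in metric spaces. *Int. J. Robotics Research*, 35(5):585–598, 2016.

F. Navidi, P. Kambadur, and V. Nagarajan. Adaptive submodular ranking and routing. *Operations Research*, 68(3):856–877, 2020.

M. Szyfelbein. Simpler logarithmic approximation algorithms for the optimal decision tree and adaptive set cover. arXiv:2604.12036, 2026.

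R. Tan, R. Ghuge, and V. Nagarajan. Informative path planning with limited adaptivity. arXiv:2311.12698, 2023.

Z. Zhuo and V. Nagarajan. A simple approximation algorithm for optimal decision tree. arXiv:2505.15641, 2025.
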